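# A Short Proof of the Inverse Stability Certificate for Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operating point of a power grid moves with its loads and renewable generation, so it is useful to know which operating points attract a given post-fault state. Vu, Nguyen, Megretski, Slotine and Turitsyn gave an explicit set of such points for the lossless structure-preserving model with constant voltages and positive damping, when the initial line angles are at most $\pi/2$ in magnitude. This letter proves their theorem in full using only elementary calculus. The triangle inequality keeps the line angles below $\pi/2$, and one differentiation then shows that the energy is $O(1/t)$. No critical energy, compactness argument or invariance principle is needed. We also note two by-products: (i) a better constant in the certificate, and (ii) a settling-time bound for connected grids whose couplings are bounded away from zero.

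*Index Terms:* Power grids, transient stability, inverse stability, energy function.

## I. Introduction

Wind and solar generation make the power injections of a grid vary over a wide range, and the equilibrium point (EP) varies with them. Classical direct methods for transient stability (e.g., [1], [2]) fix one EP and estimate the set of states that it attracts. In [3], Vu et al. reversed the question. They fixed the initial state $\delta_0$ and constructed a set $\mathcal A(\delta_0)$ such that every EP in it attracts $\delta_0$. This *inverse stability certificate* is their main theorem.

The proof in [3] minimizes the energy over the boundary of the set $\mathcal P$ in which all line angles are at most $\pi/2$ in magnitude. A sector inequality quoted from [4] is used to show that the initial energy is below this critical value. The corresponding sublevel set is then argued to be invariant, to be bounded modulo uniform angle shifts, and to contain the limit set. Finally, convergence is referred to LaSalle's principle and to an adaptation of [4, Theorem 1]. The recent energy certificate in [5, Theorem 13] likewise uses a critical energy and a largest invariant set. In [6], a different region of attraction is obtained through Łojasiewicz's convergence theory. We know of no published proof of the certificate other than that of [3].

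In this letter we keep the model and hypotheses of [3], recalled in Section II, and argue along a single trajectory. The proof has three short steps.

- **Sector bound:** A secant slope of the sine is an average of the cosine. This gives the inequality of [4], with the same constant, in one line.
- **Convergence:** While the state is in $\mathcal P$, an explicit function is nonincreasing and is at least $t$ times the energy. This replaces the whole invariant-set analysis. The device is adapted from the study of damped motion in a convex potential [7], [8].
- **Confinement:** By the triangle inequality, the state never gets far enough from $\delta_0$ to reach the boundary of $\mathcal P$. This is the three-point comparison of [3], applied to the current state instead of an energy minimizer.

Section III-A and the Appendix contain the entire proof. It relies on none of the cited results.

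## II. Power System Model and Inverse Stability Problem

Consider a lossless grid with constant voltage magnitudes, a finite set of buses $\mathcal N$, and a set of lines $\mathcal E$. Write $\delta_k\in\mathbb R$ for the angle of bus $k$, and $y_{kj}=y_k-y_j$ for any bus quantity $y$. The structure-preserving model [9] is

$$
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{j:\{k,j\}\in\mathcal E}a_{kj}\sin\delta_{kj}=P_k,\qquad k\in\mathcal N. \tag{1}
$$

Here $m_k>0$ at generators, $m_k=0$ at loads, and $d_k>0$ at all buses. The injections $P_k$ and the couplings $a_{kj}=a_{jk}>0$ are constant during the transient. The couplings may be uncertain, with known bounds $0\le\underline a_{kj}\le a_{kj}\le\bar a_{kj}$. As a first-order system in the angles and generator frequencies, (1) is smooth and globally Lipschitz, so its solutions exist for all time.

The state $\delta$ consists of the angles and frequencies. An EP $\delta^*$ is a state with zero frequencies such that

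$$
\sum_{j:\{k,j\}\in\mathcal E}a_{kj}\sin\delta^*_{kj}=P_k,\qquad k\in\mathcal N. \tag{2}
$$

As in [3], states are identified by their angle differences and frequencies. Thus *convergence to $\delta^*$* means that $\delta_{kj}(t)\to\delta^*_{kj}$ on every line and $\dot\delta_k(t)\to0$ at every bus. The problem posed in [3] is as follows.

- **Inverse Stability Problem:** *Given $\delta_0$, find a set such that, whenever the injections and couplings produce an EP in that set, the solution of (1) starting at $\delta_0$ converges to that EP.*

## III. Energy Decay and Inverse Stability Certificate

Let $\mathcal P$ be the set of states with $|\delta_{kj}|\le\pi/2$ on every line. Its boundary $\partial\mathcal P$ is the subset on which equality holds for some line. Fix $0\le\lambda<\pi/2$, let $\Lambda$ be the set of states with $|\delta_{kj}|\le\lambda$ on every line, and put

$$
g=\frac{1-\sin\lambda}{\pi/2-\lambda}.
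$$

### A. Convergence by using a time-weighted energy

We first show that a trajectory which stays in $\mathcal P$ converges to any EP $\delta^*\in\Lambda$. Let $x_k=\delta_k-\delta_k^*$. The energy is $E=K+U$, where

$$
K=\frac12\sum_{k}m_k\dot x_k^2,\qquad
U=\sum_{\{k,j\}\in\mathcal E}a_{kj}\int_{\delta^*_{kj}}^{\delta_{kj}}(\sin\xi-\sin\delta^*_{kj})\,d\xi .
$$

By (2), the model (1) reads

$$
m_k\ddot x_k+d_k\dot x_k=-\frac{\partial U}{\partial x_k}. \tag{3}
$$

Multiplying by $\dot x_k$ and summing gives, along every trajectory,

$$
\dot E=-\sum_k d_k\dot x_k^2\le0. \tag{4}
$$

The cosine is even and decreases on $[0,\pi/2]$. Hence, for $|\eta|\le\lambda$, $|\xi|\le\pi/2$ and $\xi\ne\eta$,

$$
1\ge\frac{\sin\xi-\sin\eta}{\xi-\eta}
=\int_0^1\cos\big((1-s)\eta+s\xi\big)\,ds
\ge\int_0^1\cos\Big((1-s)\lambda+\frac{s\pi}{2}\Big)\,ds=g. \tag{5}
$$

The last integral also shows that $0<g<1$. Define the seminorm $\|\cdot\|$ by $\|x\|^2=\frac12\sum_{\{k,j\}\in\mathcal E}a_{kj}x_{kj}^2$. Then, in $\mathcal P$,

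$$
g\|x\|^2\le U\le\|x\|^2,\qquad U\le x^\top\nabla U. \tag{6}
$$

The first two inequalities follow by applying (5) to the integrands of $U$. The third holds because the sine increases on $[-\pi/2,\pi/2]$, so each integral in $U$ is at most $x_{kj}(\sin\delta_{kj}-\sin\delta^*_{kj})$.

Now suppose that $\delta(t)\in\mathcal P$ for all $t\ge0$. Let $\tau=2\max_k m_k/d_k$ and

$$
W(t)=(t+\tau)E+\sum_k\Big(m_kx_k\dot x_k+\frac{d_kx_k^2}{2}\Big). \tag{7}
$$

By (3), the sum has derivative $2K-x^\top\nabla U$, which is at most $2K-U$ by (6). By (4) and the choice of $\tau$, we have $(t+\tau)\dot E\le-4K$. Therefore

$$
\dot W\le(K+U)-4K+(2K-U)=-K\le0.
$$

Also, since $E\ge K$ and $\tau\ge m_k/d_k$,

$$
W-tE\ge\sum_k\frac{(m_k\dot x_k+d_kx_k)^2}{2d_k}\ge0.
$$

Together, these give

$$
K+g\|x\|^2\le E(t)\le\frac{W(0)}{t},\qquad t>0. \tag{8}
$$

So $x_{kj}\to0$ on every line and $\dot x_k\to0$ at every generator. At a load, $d_k\dot x_k=-\partial U/\partial x_k\to0$ as well. Thus the trajectory converges to $\delta^*$.

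### B. Inverse stability certificate

Following [3], define for two states $\delta,\delta'$

$$
\begin{aligned}
D(\delta,\delta')&=\frac g2\sum_{\{k,j\}\in\mathcal E}\underline a_{kj}(\delta_{kj}-\delta'_{kj})^2,\\
F(\delta,\delta')&=\frac12\sum_k m_k\dot\delta_k^2+\frac12\sum_{\{k,j\}\in\mathcal E}\bar a_{kj}(\delta_{kj}-\delta'_{kj})^2,
\end{aligned}
$$

and let

$$
R(\delta_0)=\min_{\delta\in\partial\mathcal P}D(\delta_0,\delta),\qquad
\mathcal B(\delta_0)=\{\delta: F(\delta_0,\delta)\le R(\delta_0)/4\}.
$$

**Theorem 1** (Vu et al. [3, Theorem 1])**.** *Consider (1) under the assumptions of Section II, and let $\delta_0\in\mathcal P$. If $\delta^*$ is an EP in $\mathcal A(\delta_0)=\Lambda\cap\mathcal B(\delta_0)$, then the trajectory starting at $\delta_0$ stays in $\mathcal P$ and converges to $\delta^*$.*

*Proof:* See the Appendix. $\square$

**Remark 1.** The set $\mathcal B(\delta_0)$ is defined in [3] by a non-strict inequality, while the proof there uses the strict one. The present proof includes the case of equality. It also never needs to bound the individual angles, so the uniform shift does not have to be factored out.

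**Remark 2.** The energy function is classical, and its quadratic bounds in (6) are those of [3]. The sum in (7) is a weighted form of the auxiliary function of Cabot, Engler and Gadat [8, Proposition 3.1], who pair it with a condition like the last inequality in (6); see also the earlier work of Alvarez [7]. The same cross terms appear for swing equations in [6], and weighting by a power of $t$ is familiar from convex optimization (e.g., [10]). The argument in [8] assumes unit masses and uses a coercive potential to bound the trajectory. Here some masses vanish and $U$ is not coercive, and completing the square takes the place of that bound.

## IV. Applications of the Proof

The two consequences below are not needed for Theorem 1.

### A. A better constant in the certificate

**Corollary 1.** *Under the assumptions of Section II, the conclusion of Theorem 1 holds for every $\delta_0\in\mathcal P$ and every EP $\delta^*\in\Lambda$ with*

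$$
F(\delta_0,\delta^*)<\frac{R(\delta_0)}{(1+\sqrt g)^2}.
$$

*Proof:* The Appendix uses $\delta^*\in\mathcal B(\delta_0)$ only to contradict (10). The present hypothesis contradicts (10) as well. $\square$

The last integral in (5) is largest at $\lambda=0$, so $g\le2/\pi$. The factor $(1+\sqrt g)^{-2}$, which replaces $1/4$, therefore always exceeds $0.309$.

### B. Settling time

The corrective actions of [3] steer the grid through a sequence of EPs, so it is useful to know how fast each one is approached. Assume that the grid is connected and that every $\underline a_{kj}$ is positive. Then

$$
\mu=\min\Big\{\tfrac12\sum_{\{k,j\}\in\mathcal E}\underline a_{kj}y_{kj}^2\ :\ \sum_kd_ky_k=0,\ \ \sum_kd_ky_k^2=1\Big\}
$$

is positive. The time $T=3\tau+2/(g\mu)$ is the same for all admissible couplings and all EPs in $\Lambda$.

**Corollary 2.** *Under the hypotheses of Theorem 1, for a connected grid with all $\underline a_{kj}>0$, we have $E(t+T)\le E(t)/2$ for every $t\ge0$.*

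*Proof:* Estimate (8) requires only that the trajectory stay in $\mathcal P$, so any instant can serve as the time origin. Shift $\delta^*$ uniformly, which leaves $E$ unchanged, so that $\sum_kd_kx_k=0$ at that instant. By (6), we then have $\sum_kd_kx_k^2\le\|x\|^2/\mu\le E/(g\mu)$ there. Since $m_kx_k\dot x_k\le d_kx_k^2/2+\tau m_k\dot x_k^2/4$,

$$
W(0)\le\tau E(0)+\frac\tau2K(0)+\sum_kd_kx_k(0)^2\le\frac T2E(0).
$$

Now apply (8) at time $T$. $\square$

## V. Conclusions

For the lossless, constant-voltage model with positive damping, the inverse stability certificate of [3] follows from an average of cosines, the triangle inequality, and the monotonicity of the two functions $E$ and $W$. Working along the trajectory removes the critical energy, the sublevel and limit sets, and LaSalle's principle. The same estimates improve the constant in the certificate and, for connected grids with positive lower coupling bounds, give a uniform settling time. Models with losses or voltage dynamics are not covered.

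## VI. Appendix: Proof of Theorem 1

By Section III-A, it suffices to show that the trajectory stays in $\mathcal P$. Since it starts in $\mathcal P$ and is continuous, it suffices to show that it never meets $\partial\mathcal P$.

Put $F_0=F(\delta_0,\delta^*)$ and suppose that $\delta(t)\in\partial\mathcal P$ for some $t\ge0$. From $a_{kj}\le\bar a_{kj}$, (4) and (6),

$$
\|x(0)\|^2\le F_0,\qquad 0<g\|x(t)\|^2\le E(t)\le E(0)\le F_0. \tag{9}
$$

The strict inequality holds because some line has $|\delta_{kj}(t)|=\pi/2>|\delta^*_{kj}|$. Using $\underline a_{kj}\le a_{kj}$, the triangle inequality and (9), we get

$$
\sqrt{R(\delta_0)}\le\sqrt{D(\delta_0,\delta(t))}\le\sqrt g\,\|x(t)-x(0)\|\le(1+\sqrt g)\sqrt{F_0}. \tag{10}
$$

Since $g<1$ and $F_0>0$, this gives $R(\delta_0)<4F_0$, contradicting $\delta^*\in\mathcal B(\delta_0)$. $\square$
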